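# The Statistical Price of Hyperparameters in Kernel Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods for domain generalization extract $q$ features from a generalized eigenvalue problem and tune its hyperparameters by validation. Tong et al. (2023) asked how the number of hyperparameters affects generalization. We answer this for hyperparameters that enter the problem polynomially with bounded degree, when the retained eigenvalues are simple and $M$ independent domains are used for validation. For nearest neighbor classifiers built on $n$ training points, tuning one hyperparameter over a continuum costs $O(\sqrt{\log n/M})$. With a bounded kernel, tuning $h$ hyperparameters costs $O(\sqrt{h\{\log n+\log\log(e/\rho)\}/M})$ at margin $\rho$. Neither bound depends on $q$, the number of classes or the size of an eigengap, and the factor $h\log n$ is necessary in the worst case. With a hard margin linear support vector machine, one hyperparameter can instead cost order $\min\{1,\sqrt{n/M}\}$. The main tool is a polynomial bound on the number of zeros of a linear combination of the branches of a real-rooted algebraic function.

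## 1. Introduction

In domain generalization (DG), a classifier is judged on a domain that was not seen in training (Blanchard et al., 2021). Kernel DG methods (Ghifary et al., 2017; Li et al., 2018; Hu et al., 2020) trade class separation against domain discrepancy in a generalized eigenvalue problem. The leading eigenvectors give the features, which are passed to a nearest neighbor (NN) classifier. The trade-off weights are hyperparameters.

The distribution free DG (DFDG) method of Tong et al. (2023) standardizes the discrepancies so that only one weight $\gamma$ remains. Its authors expected this to improve generalization, and left the connection as an open problem. Their bound concerns linear scores of bounded norm. It grows with the feature dimension $q$ and the number of classes $c$, and does not involve the hyperparameters.

A union bound handles a fixed grid of hyperparameters, but it deteriorates as the grid is refined and says nothing about the values in between. Tuning over a continuum is studied in data-driven algorithm design (Gupta & Roughgarden, 2017; Balcan et al., 2022; Bartlett et al., 2022). The general bound of Balcan et al. (2025) for one hyperparameter is linear in the number of trained parameters. In our problem one can do better by treating the $q$ eigenvalues as extra variables and applying Warren (1968), which gives a VC dimension of $O((h+q)\log n)$. However, DFDG can extract $m(c-1)$ features from $m$ source domains, and that bound then requires more validation domains than source domains.

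The obstacle to removing $q$ is algebraic. A squared distance between features is a sum over $q$ of the $p$ eigenvectors. As a function of $\gamma$ it can have $\binom pq$ conjugates, so elimination allows exponentially many sign changes. An exponential loss also appears in the bounds of Alon et al. (2023) for sums of radicals. The closest work is Binyamini et al. (2026), who bound the number of real zeros of linear combinations of radicals of polynomials. Radicals suffice for eigenproblems that split into $2\times2$ blocks, but not for general ones.

We obtain three groups of results, under the assumptions of Section 2.

1. **One hyperparameter.** A nonzero linear combination of the branches of a real-rooted algebraic function has polynomially many zeros (Theorem 1). To our knowledge this is new. It implies that DFDG with an NN classifier has VC dimension $O(\log n)$, for every $q$ (Theorem 2).
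2. **Several hyperparameters.** For a bounded kernel, the complexity is $O(h\log n)$ even at a margin as small as $e^{-n}$, with no lower bound on any eigengap (Theorem 3).
3. **Sharpness.** The order $h\log n$ is attained (Theorem 4). With a hard margin linear support vector machine (SVM), a single hyperparameter can have VC dimension of order $n$ (Theorem 5).

Section 2 sets up the tuning problem, and Section 3 describes how the features depend on the hyperparameters. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. All proofs are in the supplementary materials (SM) below.

## 2. Framework of the tuning problem

We write $I(\cdot)$ for the indicator function, and $C,c_0$ for positive universal constants that may change between occurrences. The pooled training sample $\{(x_a,y_a)\}_{a=1}^n$, $n\ge2$, is arbitrary and is held fixed.

### 2.1. Spectral features

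For hyperparameters $\theta\in\Theta\subset\mathbb R^h$, consider

$$F(\theta)b_i=\lambda_iG(\theta)b_i,\qquad \lambda_1\ge\dots\ge\lambda_p. \tag{1}$$

The features of $x$ are $b_i^T\psi(x)$ for $i\le q$, with the normalization $b_i^TKb_i=1$ of Tong et al. (2023).

**Assumption 1.** The matrices $F(\theta)$ and $G(\theta)$ are real symmetric of order $p\le n$. Their entries are polynomials in $\theta$ of degree at most $\Delta$, where $\Delta\geq1$, and $G(\theta)$ is positive definite on $\Theta$. The positive semidefinite matrix $K$ and the map $\psi:\mathcal X\to\mathbb R^p$ do not depend on $\theta$.

All these objects may depend on the training sample in any way. In DFDG, $K$ is the Gram matrix of a kernel $k$, and

$$\psi(x)=(k(x_a,x))_{a\le n},\qquad F=\hat F,\qquad G=\hat Q+\gamma K+\varepsilon I.$$

Thus $h=\Delta=1$ under either of its standardizations. Further weights on discrepancy terms, domains or classes increase $h$. The kernel bandwidth must be fixed from the training data, for instance by the median heuristic.

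**Definition 1.** The pair $(\theta,q)$ is *admissible* if $\lambda_1,\dots,\lambda_q$ are simple eigenvalues of (1) and their eigenvectors satisfy $b^TKb>0$.

Admissibility ensures that the features are defined up to sign. The squared feature distance from $x$ to the $a$-th training point is then

$$d_a(x)=\sum_{i=1}^q\big[b_i^T\{\psi(x)-\psi(x_a)\}\big]^2. \tag{2}$$

### 2.2. Classifier and validation

Let $\mathcal A$ be the set of triples $\alpha=(\theta,q,\nu)$ with $(\theta,q)$ admissible and $1\le\nu\le n$. The classifier $f_\alpha$ sorts the training points by (2) and takes a vote among the first $\nu$. Ties are resolved by fixed orders on the points and on the classes.

We draw $M$ validation domains independently from a super distribution $\mathscr P$, independently of the training sample. Domain $s$ supplies an IID sample $\{(x_i^s,y_i^s)\}$ of any fixed size $n_s\ge1$. Put

$$\hat R(\alpha)=\frac1M\sum_{s=1}^M\frac1{n_s}\sum_{i=1}^{n_s}I(f_\alpha(x_i^s)\ne y_i^s),\qquad R(\alpha)=E\hat R(\alpha). \tag{3}$$

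Thus $R(\alpha)$ is the error on a new domain. No condition is placed on $\mathscr P$, and suprema are assumed measurable.

## 3. Dependence of the features on the hyperparameters

### 3.1. One hyperparameter

**Theorem 1.** *Let $P(t,y)$ be a real polynomial of degree at most $d$ in $t$, where $d\geq1$. Suppose that on an open interval $\mathcal I$,*

$$P(t,y)=a(t)\prod_{i=1}^p\{y-y_i(t)\},$$

*where $a$ does not vanish and the $y_i$ are real valued and analytic. Then every real linear combination of $y_1,\dots,y_p$ is either identically zero or has at most $6p^6d$ zeros in $\mathcal I$.*

Multiplying a linear combination by all its conjugates gives a polynomial whose degree contains the factor $p!$. For Gaussian coefficients, the $p!$ conjugates have the same law, so this factor cancels from the expected number of zeros. Applied to exterior products of derivatives of $(y_1,\dots,y_p)$, this observation bounds the total curvatures of that curve. The curvatures in turn control *every* linear combination. The last principle is due to Novikov & Yakovenko (1996), and the SM proves the version we need.

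**Proposition 1.** *Let Assumption 1 hold with $h=1$, and fix $q$ and a symmetric matrix $A$. As $\theta$ increases through the values for which $(\theta,q)$ is admissible, $I(\sum_{i\le q}b_i^TAb_i>0)$ changes at most $77p^{10}\Delta^2$ times.*

Every difference $d_a(x)-d_{a'}(x)$ is a sum of this form. Hence the NN prediction at any point changes only polynomially often along the whole tuning path. We have not optimized the exponents, since only their logarithms are used.

### 3.2. Several hyperparameters

For $h\ge2$ we approximate the distances by functions of low degree.

**Assumption 2.** For all $b\in\mathbb R^p$ and $x\in\mathcal X$, $\{b^T\psi(x)\}^2\le b^TKb$.

When $K$ is the Gram matrix and $k(x,x)\le1$, this follows from the Cauchy–Schwarz inequality. Below, a rational function has degree at most $\Lambda$ on a set if it is a ratio of two polynomials of degree at most $\Lambda$ whose denominator has no zero on that set.

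**Proposition 2.** *Let Assumptions 1 and 2 hold, let $\rho\in(0,1]$, and put $\Lambda=Cp^4\Delta\{p+\log(1/\rho)\}^2$. There are a set $\mathcal T\subset\mathbb R^{h+2}$ and functions $\tilde d_a(x;\cdot)$ on $\mathcal T$ with the following properties.*

*(i) For each admissible $(\theta,q)$, some $\vartheta\in\mathcal T$ satisfies $|\tilde d_a(x;\vartheta)-d_a(x)|\le\rho/4$ for all $x$ and $a$.*

*(ii) For each $x$ and $a$, there are $p$ rational functions of degree at most $\Lambda$ on $\mathcal T$ such that $\tilde d_a(x;\cdot)$ is rational of degree at most $\Lambda$ on every set where their signs are fixed.*

Rational surrogates were used for learning linear algebra algorithms by Bartlett et al. (2022), and approximating the sign function by quadrature is classical. The degree of the classical approximation grows as the eigengap shrinks. We avoid this by splitting the integral into $p$ terms and rescaling each one separately.

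## 4. Generalization bound

**Theorem 2.** *Let Assumption 1 hold with $h=1$. The loss class $\{(x,y)\mapsto I(f_\alpha(x)\ne y):\alpha\in\mathcal A\}$ has VC dimension at most $C\log(n\Delta)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\alpha\in\mathcal A}|R(\alpha)-\hat R(\alpha)|\le C\sqrt{\frac{\log(n\Delta)+\log(1/\delta)}{M}}. \tag{4}$$

One may therefore minimize the validation error of DFDG over all admissible $\gamma$ and $q$ and all numbers of neighbors. The selected classifier has target risk within twice the bound (4) of the best choice.

For several hyperparameters we use a margin. For $\rho\ge0$, call an ordering of the training points *$\rho$-consistent at $x$* if $a$ precedes $a'$ whenever $d_a(x)<d_{a'}(x)-\rho$. Let $\ell_\rho(x,y)=1$ if the vote is wrong under some $\rho$-consistent ordering, and $\ell_\rho(x,y)=0$ otherwise. For 1-NN this is the usual margin loss,

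$$\ell_\rho(x,y)=I\Big(\min_{a:y_a\ne y}d_a(x)-\min_{a:y_a=y}d_a(x)\le\rho\Big).$$

Define $\hat R_\rho$ and $R_\rho$ by using $\ell_\rho$ in (3).

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $\rho\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\alpha\in\mathcal A$ satisfies*

$$R(\alpha)-\epsilon\le\hat R_\rho(\alpha)\le R_{2\rho}(\alpha)+\epsilon,\qquad 
\epsilon=C\sqrt{\frac{h\{\log(n\Delta)+\log\log(e/\rho)\}+\log(1/\delta)}{M}}.$$

*In particular, a minimizer $\hat\alpha$ of $\hat R_\rho$ has $R(\hat\alpha)\le\inf_\alpha R_{2\rho}(\alpha)+2\epsilon$.*

The margin enters through a double logarithm, so taking $\rho=e^{-n}$ changes only the constant. For bounded $\Delta$, each hyperparameter then costs $O(\log n)$ validation domains at a given accuracy.

The proofs use only the independence of the validation units. If $M$ individual points are held out from the source domains, as in the experiments of Tong et al. (2023), both theorems still hold. In that case $R$ is the corresponding average of the source risks, and not the risk on a new domain.

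## 5. Lower bounds

We use two classes and the linear kernel without the numerical ridge $\varepsilon$. Then (1) can be written in the input space, with $\psi(x)=x$ and $K=I$. Let $\mu_j^s$ be the sample mean of class $j$ in source domain $s$. The unstandardized matrices of Tong et al. (2023) are as follows.

- $F$ is the average over $s$ of $(\mu_1^s-\mu_2^s)(\mu_1^s-\mu_2^s)^T$.
- $Q$ is the average over pairs $s<s'$ of $Q_{ss'}$, where $Q_{ss'}$ is the average over $j$ of $(\mu_j^s-\mu_j^{s'})(\mu_j^s-\mu_j^{s'})^T$.

### 5.1. Nearest neighbor classifier

**Theorem 4.** *Let $h,L\ge1$ be integers and $n=(h+1)2^L$. There is a training sample of size $n$, from domains $0,\dots,h$ in the unit ball of $\mathbb R^{h+1}$, for which the 1-NN classifiers with $q=1$ and $G=I+\sum_{l=1}^h\theta_lQ_{0l}$, $\theta_l>0$, shatter $hL$ points. Moreover, for every $M$, every $0\le\rho<1/(16n^3)$ and every tuning rule $\hat\alpha$, some $\mathscr P$ satisfies*

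$$ER(\hat\alpha)-\inf_\alpha R_{2\rho}(\alpha)\ge c_0\min\{1,\sqrt{hL/M}\}.$$

For $h=1$ this family is DFDG with $\gamma=1/\theta_1$. The eigenvalue adjustment of DFDG only multiplies the two rank one matrices in this example by positive constants, so it gives the same family.

If $n\ge(h+1)^2$, then $L\ge\frac12\log_2n$. In the worst case over training samples, with $\Delta=1$, the order of Theorem 2 is therefore optimal. So is that of Theorem 3 for $e^{-n}\le\rho<1/(16n^3)$.

### 5.2. Support vector machine

**Theorem 5.** *For every integer $L\ge1$, there is a training sample of size $n=8L+2$ with the following property. Take $G=Q+\gamma I$ and $q=L+1$, and train a hard margin linear SVM on the features. The classifiers obtained from admissible $\gamma>0$ shatter $L$ points. Consequently, for every $M$ and every rule for tuning $\gamma$, some $\mathscr P$ makes the expected excess risk over the best $\gamma$ at least $c_0\min\{1,\sqrt{n/M}\}$.*

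Exponentially long paths in the SVM penalty were constructed by Gärtner et al. (2012). Here the SVM has no parameter, and the path is driven by feature extraction alone. The same hyperparameter thus requires order $\log n$ validation domains with one classifier and at least order $n$ with the other.

## 6. Conclusion

For polynomial eigenproblems followed by an NN classifier, the number of hyperparameters does control the cost of tuning, as Tong et al. (2023) anticipated. Each one contributes order $\log n$ in the worst case, however many features are retained. The SVM example shows that this is a property of the classifier as well as of the hyperparameter count.

For $h\ge2$, our bound needs a bounded kernel and a positive margin, although the margin may be exponentially small. We have not determined whether the margin can be removed. Tuning the kernel bandwidth is outside Assumption 1.

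## Supplementary Materials

### A. Proof of Theorem 1

**Step 1: normalization.** Replace $P$ by the product of its distinct irreducible factors that involve $y$. This increases neither degree and only removes repetitions among the $y_i$. We may thus assume that the functions $y_i$ are distinct.

Put $u_i=ay_i$ and $u=(u_1,\dots,u_p)^T$. It suffices to count the zeros of linear combinations of the $u_i$. These functions are the roots of a monic polynomial in $y$ whose coefficient of $y^{p-j}$ is a polynomial in $t$ of degree at most $jd$. For complex $t$, all its roots are therefore $O((1+|t|)^d)$. The discriminant $H(t)=\prod_{i<j}(u_i-u_j)^2$ is a nonzero polynomial of degree at most $p(p-1)d$.

Let $Z\subset\mathbb C$ be the zero set of $H$. Off $Z$ the roots are locally holomorphic, and two local labelings differ by a permutation. Apply Cauchy's estimate on the disc about $t$ of radius $\frac12\min\{1,\operatorname{dist}(t,Z)\}$. Since $H$ vanishes on $Z$, this gives

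$$H^ju_i^{(j)}=O\big((1+|t|)^{d+j\deg H}\big)$$

uniformly off $Z$. For $k\le p$, define

$$w_k=u\wedge Hu'\wedge\dots\wedge H^{k-1}u^{(k-1)}.$$

Then $w_k=O((1+|t|)^N)$ with $N=p^4d$, because $kd+\binom k2p(p-1)d\le N$.

Let $r$ be the dimension of the span of the functions $u_i$. We may assume $r\geq1$. The Wronskian of linearly independent analytic functions is not identically zero, so $w_r\not\equiv0$ on $\mathcal I$. Wherever $w_r\ne0$, we also have $w_k\ne0$ for all $k\le r$.

**Step 2: random combinations.** Fix $k\le r$, and let $\xi$ be a standard Gaussian vector in $\bigwedge^k\mathbb R^p$. Coordinate permutations $\sigma$ act orthogonally on this space. With the inner product extended bilinearly, set

$$\Pi(t)=\prod_{\sigma\in S_p}\langle\xi,\sigma w_k(t)\rangle .$$

This product does not depend on the labeling of the roots. It is holomorphic off $Z$ and is $O((1+|t|)^{p!N})$. Its singularities are removable, and by Liouville's theorem it is a polynomial of degree at most $p!N$. It is nonzero almost surely.

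Each factor is analytic on $\mathcal I$, so the factors' zero counts, with multiplicity, sum to at most $p!N$. The $p!$ factors are identically distributed. Hence

$$E\,\#\{t\in\mathcal I:\langle\xi,w_k(t)\rangle=0\}\le N. \tag{A.1}$$

In particular, $w_r$ has at most $N$ zeros in $\mathcal I$. Cut $\mathcal I$ at these zeros.

By Crofton's formula, a smooth curve of length $\ell$ on a unit sphere meets a uniformly random hyperplane through the origin $\ell/\pi$ times on average (Edelman & Kostlan, 1995). By (A.1), the curve $w_k/\|w_k\|$ has total length at most $\pi N$ over the remaining intervals. With at most $\pi pN$ further cuts, the lengths of these $r$ curves sum to at most $1$ on each remaining open interval.

**Step 3: arbitrary combinations.** Take one such interval and a point $t_0$ in it. Put $g_j(t)=\langle u^{(j-1)}(t_0),u(t)\rangle$ for $j\le r$. Writing $\operatorname{Wr}$ for the Wronskian,

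$$\langle w_k(t_0),w_k(t)\rangle=\{H(t_0)H(t)\}^{\binom k2}\operatorname{Wr}(g_1,\dots,g_k)(t).$$

The angle between $w_k(t_0)$ and $w_k(t)$ is at most $1<\pi/2$, so the left side is nonzero. None of these $r$ Wronskians vanishes on the interval. In particular, $g_1,\dots,g_r$ is a basis of the span of the $u_i$.

A nonzero combination of such a system has at most $r-1$ zeros (Pólya, 1922). Indeed, divide by $g_1$, differentiate, and use Rolle's theorem and induction, with the identity

$$\operatorname{Wr}\big((g_2/g_1)',\dots,(g_k/g_1)'\big)=g_1^{-k}\operatorname{Wr}(g_1,\dots,g_k).$$

Including the cut points, there are at most $p(1+N+\pi pN)\le6p^6d$ zeros. ∎

### B. Proof of Proposition 1

We first record two facts, valid for every $h$. Put $\beta(\theta)=\det G(\theta)$ and

$$\chi(\theta,\lambda)=\det(\lambda G-F)=\beta\prod_i(\lambda-\lambda_i).$$

The coefficients of $\chi$ in $\lambda$ have degree at most $p\Delta$ in $\theta$.

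**Fact 1.** Suppose a polynomial $S$ is symmetric in $\lambda_1,\dots,\lambda_p$, has degree at most $j$ in each of them, and has degree at most $j'$ in $\theta$. Evaluated at the eigenvalues, $\beta^jS$ is a polynomial in $\theta$ of degree at most $j'+jp\Delta$. This holds because $S$ has total degree at most $j$ in the elementary symmetric polynomials. Additional variables may be adjoined to $\theta$.

**Fact 2.** At a simple eigenvalue with eigenvector $b$, the adjugate $\operatorname{adj}(\lambda G-F)$ is a nonzero multiple of $bb^T$. At a multiple eigenvalue it is zero, since (1) is diagonalizable.

Given $A$ and $\eta>0$, define

$$U=\operatorname{tr}\{A\operatorname{adj}(\lambda G-F)\},\qquad V=\operatorname{tr}\{K\operatorname{adj}(\lambda G-F)\},\qquad r_i=\frac{U_iV_i}{V_i^2+\eta}, \tag{B.1}$$

where the subscript $i$ means evaluation at $\lambda=\lambda_i$. The polynomials $U$ and $V$ have degree at most $p-1$ in $\lambda$ and at most $(p-1)\Delta$ in $\theta$. If $(\theta,q)$ is admissible and $i\le q$, Fact 2 gives $V_i\ne0$ and

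$$r_i=b_i^TAb_i\cdot\frac{V_i^2}{V_i^2+\eta}. \tag{B.2}$$

Now let $h=1$ and $f=\sum_{i\le q}b_i^TAb_i$. Suppose $I(f>0)$ alternates along admissible values $\theta_1<\dots<\theta_T$. Choose $\zeta>0$ below all positive values among the $f(\theta_j)$. By (B.2), for small enough $\eta$ the function $\sum_{i\le q}(r_i-\zeta/q)$ has strictly alternating signs at these points.

By Fact 1,

$$P(\theta,y)=\beta^{2p}\prod_{i=1}^p\big\{(y+\zeta/q)(V_i^2+\eta)-U_iV_i\big\}$$

is a polynomial of degree at most $4p^2\Delta$ in $\theta$. Where $G$ is positive definite, its leading coefficient in $y$ is positive and its roots are the real numbers $r_i-\zeta/q$.

Let $\chi_0$ be the product of the distinct irreducible factors of $\chi$ that involve $\lambda$. Cut the line at the zeros of $\beta$ and of the resultant of $\chi_0$ and $\partial_\lambda\chi_0$. There are at most $p\Delta+(2p-1)p\Delta=2p^2\Delta$ cuts.

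On a remaining interval that contains some $\theta_j$, the matrix $G$ stays positive definite. The distinct eigenvalues do not meet and keep their multiplicities, so the ordered eigenvalues and the $r_i$ are analytic. By Theorem 1, the interval contains at most $24p^8\Delta+1$ of the $\theta_j$. Thus

$$T\le2p^2\Delta+(2p^2\Delta+1)(24p^8\Delta+1)\le77p^{10}\Delta^2.\qquad∎$$

### C. Proof of Proposition 2

Let $\mathcal T$ consist of all $\vartheta=(\theta,\tau,\eta)$ with $\theta\in\Theta$, $\eta>0$ and $\tau$ not an eigenvalue of (1). Fix $x$ and $a$, and use (B.1) with

$$A=\tfrac14\{\psi(x)-\psi(x_a)\}\{\psi(x)-\psi(x_a)\}^T.$$

Assumption 2 gives $0\le b^TAb\le b^TKb$. By Fact 2, $0\le r_i\le1$ for all $i\le p$. Put $z_i=\lambda_i-\tau\ne0$ and

$$d^*=4\sum_{i:z_i>0}r_i=2\sum_ir_i+2\sum_ir_i\operatorname{sign}(z_i).$$

For admissible $(\theta,q)$, choose $\tau\in(\lambda_{q+1},\lambda_q)$, where $\lambda_{p+1}=-\infty$. The $V_i$ do not depend on $x$ or $a$. By (B.2), a single small $\eta$ therefore gives $|d^*-d_a(x)|\le\rho/8$ for all $x$ and $a$. It remains to approximate $d^*$ within $\rho/8$ on $\mathcal T$.

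**Step 1: splitting the sign function.** Write

$$\prod_j(u+z_j^2)=\sum_{k=0}^pD_ku^k,\qquad\prod_{j\ne i}(u+z_j^2)=\sum_{k=0}^{p-1}D_{ik}u^k,\qquad N_k=\sum_ir_iz_iD_{ik}.$$

All $D_k$ and $D_{ik}$ are positive. Comparing coefficients gives $z_i^2D_{ik}\le D_k$ and $D_{ik}\le D_{k+1}$, so

$$N_k^2\le p^2D_kD_{k+1}. \tag{C.1}$$

Since $\operatorname{sign}(z)=\frac2\pi\int_0^\infty z(z^2+t^2)^{-1}dt$,

$$d^*=2\sum_ir_i+\frac4\pi\sum_{k=0}^{p-1}\int_0^\infty\frac{N_kt^{2k}}{\sum_jD_jt^{2j}}\,dt.$$

When $N_k\ne0$, substitute $t=e^vD_k/|N_k|$. The $k$-th integral becomes $\operatorname{sign}(N_k)\int_{\mathbb R}\varphi_k(v)\,dv$, where

$$\varphi_k(v)=\frac{D_k^{2k+1}N_k^{2p-2k}e^{(2k+1)v}}{\sum_{j=0}^pD_jD_k^{2j}N_k^{2p-2j}e^{2jv}}. \tag{C.2}$$

For real $v$, keeping only the term $j=k$ in the denominator gives $\varphi_k(v)\le e^v$. Keeping only $j=k+1$ and using (C.1) gives $\varphi_k(v)\le p^2e^{-v}$.

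For $|\operatorname{Im}v|\le\pi/4$ we have $\operatorname{Re}t^2\ge0$, and hence $|z_j^2+t^2|\ge(z_j^2+|t|^2)/\sqrt2$. So $\varphi_k$ is analytic on this strip, and

$$|\varphi_k(v)|\le2^{p/2}p^2e^{-|\operatorname{Re}v|}.$$

This bound does not depend on the spectrum.

**Step 2: quadrature.** We use Theorem 5.1 of Trefethen & Weideman (2014). Suppose $\varphi$ is analytic on $|\operatorname{Im}v|<\pi/4$, tends to zero uniformly at infinity there, and has absolute integral at most $B$ on each horizontal line. Then

$$\Big|J^{-1}\sum_{l\in\mathbb Z}\varphi(l/J)-\int_{\mathbb R}\varphi\Big|\le\frac{2B}{e^{\pi^2J/2}-1}.$$

Here $B=2^{p/2+1}p^2$. Dropping the terms with $|l|>J^2$ adds at most $2p^2e^{-J}$. With $J=\lceil C\{p+\log(1/\rho)\}\rceil$, the total error for each $k$ is at most $\rho/(16p)$. Therefore

$$\tilde d_a(x;\vartheta)=2\sum_ir_i+\frac4{\pi J}\sum_{k:N_k\ne0}\operatorname{sign}(N_k)\sum_{|l|\le J^2}\varphi_k(l/J)$$

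is within $\rho/8$ of $d^*$. This proves (i).

**Step 3: degrees.** After multiplication by $\prod_i(V_i^2+\eta)$, each of $\sum_ir_i$, $N_k$ and $D_k$ is a symmetric polynomial of degree at most $2p$ in each eigenvalue. By Fact 1, they are rational in $\vartheta$ of degree at most $Cp^2\Delta$, with the common positive denominator $\beta^{2p}\prod_i(V_i^2+\eta)$.

By (C.2), each $\varphi_k(l/J)$ has degree at most $Cp^3\Delta$ where $N_k\ne0$. Once the signs of $N_0,\dots,N_{p-1}$ are fixed, $\tilde d_a$ is a fixed linear combination of $\sum_ir_i$ and at most $p(2J^2+1)$ such terms. This proves (ii). ∎

### D. Proofs of Theorems 2 and 3

Consider a class of binary losses with VC dimension at most $v$, where $v\geq1$. For $M$ independent observations, the expected supremum of the absolute difference between the average loss and its mean is at most $C\sqrt{v/M}$. This follows from symmetrization and chaining (Vershynin, 2018, Section 8.3).

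The average in (3) is the conditional mean of the average obtained by picking one point at random from each domain. By Jensen's inequality, the same bound applies to it. Replacing one domain changes the supremum by at most $1/M$. By McDiarmid's inequality, with probability at least $1-\delta$ the supremum is at most

$$C\sqrt{v/M}+\sqrt{\log(1/\delta)/(2M)}. \tag{D.1}$$

**Proof of Theorem 2.** Fix $L$ labeled points and a value of $q$. The orderings of the training points at these $L$ points are determined by at most $Ln^2$ indicators $I(d_a-d_{a'}>0)$. By Proposition 1, the vector of indicators takes at most $1+77Ln^{12}\Delta^2$ values as $\theta$ varies. There are at most $n^2$ choices of $(q,\nu)$.

Shattering thus requires $2^L\le78Ln^{14}\Delta^2$, so $L\le C\log(n\Delta)$. Now apply (D.1). ∎

**Proof of Theorem 3.** Let $\tilde\ell_\sigma$ be the loss $\ell_\sigma$ computed from the $\tilde d_a$. It is indexed by $(\vartheta,\nu)$. For the $\vartheta$ in Proposition 2(i), each difference of distances is perturbed by at most $\rho/2$. Hence

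$$I(f_\alpha(x)\ne y)\le\tilde\ell_{\rho/2}\le\ell_\rho\le\tilde\ell_{3\rho/2}\le\ell_{2\rho}. \tag{D.2}$$

We bound the VC dimension of $\{\tilde\ell_\sigma\}$ for fixed $\sigma$. A family of $s$ polynomials of degree at most $D$ in $v\le s$ variables has at most $(8eDs/v)^v$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg & Jerrum, 1995). A rational function has the sign of the product of its numerator and denominator.

Take $v=h+2$ and $L\ge v$ labeled points. First fix the signs of the at most $Ln^2$ functions in Proposition 2(ii). On each resulting set, the losses are determined by $\nu$ and the signs of at most $Ln^2$ functions $\tilde d_a-\tilde d_{a'}+\sigma$. These are rational of degree at most $2\Lambda$. Shattering therefore requires

$$2^L\le n\,(32e\Lambda n^2L/v)^{2v}.$$

It follows that

$$L\le Cv\log(n\Lambda)\le Ch\{\log(n\Delta)+\log\log(e/\rho)\}.$$

Apply (D.1) to $\tilde\ell_{\rho/2}$ and $\tilde\ell_{3\rho/2}$, each with $\delta/2$, and use (D.2). ∎

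### E. Proofs of Theorems 4 and 5

We use the standard lower bound for classification on $v$ given points. For every rule based on $M$ IID observations, some distribution on these points with binary labels makes its expected risk exceed the Bayes risk by at least $c_0\min\{1,\sqrt{v/M}\}$ (Devroye et al., 1996, Chapter 14).

Let each domain be a point mass at one draw from that distribution. Then $M$ domains carry exactly $M$ observations. A family that shatters the points contains a Bayes rule, so the risk bounds follow from the constructions below.

**Proof of Theorem 4.** Let $e_0,\dots,e_h$ be the standard basis and $\eta=2^{-L}$. Domain $0$ consists of the points $ie_0$, $0\le i<2^L$, labeled by the parity of $i$. Domain $l$ is its translate by $\xi_l=\eta(e_0+e_l)$. Then $F=e_0e_0^T$ and $Q_{0l}=\xi_l\xi_l^T$.

For $t\in(0,1)^h$, put

$$\theta_l=\frac{t_l}{\eta^2(1-t_l)},\qquad w=e_0-\sum_lt_le_l.$$

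Then $Gw=(1+\sum_lt_l)e_0$ and $Fw=e_0$. So $w$ is the eigenvector of the only nonzero eigenvalue, which is simple. Under $x\mapsto w^Tx$, all copies of $ie_0$ land in $[i,i+\eta]$, and the copy in domain $0$ lands at $i$.

Let each $t_l$ be an odd multiple of $2^{-L-1}$, so that its first $L$ binary digits are arbitrary. Consider the points

$$x_{lj}=-2^je_l-e_0/2,\qquad 1\le l\le h,\quad1\le j\le L.$$

The value $w^Tx_{lj}=2^jt_l-1/2$ is within $1/2-\eta$ of $i_0=\lfloor2^jt_l\rfloor$. It is at least $1/2$ from the image of every training point with $i\ne i_0$. The prediction is the parity of $i_0$, which is the $j$-th digit of $t_l$. The $hL$ points are therefore shattered.

Since $\|w\|^2\le h+1$, the gap in normalized squared distance is at least $(\eta-\eta^2)/(h+1)\ge1/(2n)$. Center all points at the training mean and divide by $2n$. This puts them in the unit ball, rescales $\theta$, and leaves a gap of at least $1/(8n^3)>2\rho$. For the classifiers just constructed, $\ell_{2\rho}$ thus equals the classification loss at every $x_{lj}$, and the risk bound follows. ∎

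**Proof of Theorem 5.** Work in $\mathbb R^{L+2}$ with basis $e_*,e_0,\dots,e_L$ and coordinates $x_*,x_0,\dots,x_L$. We first analyze the SVM on the features

$$\big((x_0-tx_*)/\sqrt{1+t^2},\ x_1,\dots,x_L\big),\qquad t\in(0,1), \tag{E.1}$$

and then arrange for (1) to produce them.

**Step 1: the SVM.** For a small $\eta>0$, put $a_0=-e_*$ and $a_l=\eta^{-l}e_l$. The positive *core points* are $e_0$ and $e_0+a_l\pm(2a_{l-1}-e_0)$ for $1\le l\le L$. Their reflections through the origin are the negative core points. By symmetry, the SVM on the core has intercept zero.

Write its score as

$$g(x)=u_0(x_0-tx_*)+\sum_{l=1}^L\eta^lu_lx_l,$$

so that $g(a_0)=tu_0$ and $g(a_l)=u_l$ for $l\ge1$. The SVM minimizes $\frac12\{(1+t^2)u_0^2+\sum_{l\ge1}\eta^{2l}u_l^2\}$ subject to

$$u_0\ge1,\qquad u_0+u_l\pm\{2g(a_{l-1})-u_0\}\ge1\quad(1\le l\le L).$$

Let $T(s)=|2s-1|$, let $T^l$ be its $l$-th iterate, and take $t$ irrational. The point $u_0=1$, $u_l=T^l(t)>0$ is feasible. The first constraint and one constraint of each pair are active there, and their gradients form a triangular system.

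Back substitution gives the Lagrange multipliers $\eta^{2l}\{T^l(t)+O(\eta^2)\}$ for $l\ge1$, and $1+t^2+O(\eta^2)$ for the first constraint. All are positive for small $\eta$, so this point is the unique optimum. Consequently,

$$g(2a_{l-1}-e_0)=2T^{l-1}(t)-1,\qquad 1\le l\le L.$$

The map $T$ sends each open half of $(0,1)$ onto $(0,1)$. Each of the $2^L$ sign vectors therefore occurs on an open interval of $t$. Choose one irrational $t$ for each, and then one $\eta$ that works for all of them. The $L$ points $2a_{l-1}-e_0$ are shattered.

**Step 2: the eigenproblem.** Use $2L$ domains, indexed by $(l,\sigma)$ with $1\le l\le L$ and $\sigma=\pm1$. Put $\xi=e_0+e_*$, and let $S$ be large. Place all core points in one domain. To each class $y=\pm1$ of each domain, add one padding point that makes its mean equal to

$$y(Se_0+\sigma le_l)+\sigma\xi.$$

The sample size is $2(2L+1)+4L=8L+2$.

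At each of the $2^L$ solutions in Step 1, every padding point has $yg(x)\to\infty$ as $S\to\infty$. For large $S$ the padding therefore does not change those solutions.

With $\kappa=4L/(2L-1)$, direct computation gives

$$F=4S^2e_0e_0^T+\frac4L\sum_{l=1}^Ll^2e_le_l^T,\qquad Q=\kappa\Big(\xi\xi^T+\frac1L\sum_{l=1}^Ll^2e_le_l^T\Big).$$

Take $\gamma=\kappa(1-t)/t$. The vectors $e_1,\dots,e_L$ are eigenvectors, with the distinct eigenvalues $4l^2/(\kappa l^2+L\gamma)\in(0,2)$. The vector $e_0-te_*$ has eigenvalue $4S^2/\{\gamma(1+t)\}$, which exceeds $2$ at all the chosen $t$ when $S$ is large. The remaining eigenvalue is zero.

Hence $(\gamma,L+1)$ is admissible. Its features are (E.1) up to signs and order, which do not affect the SVM. ∎

## References

Alon, N., Defant, C., Kravitz, N., and Zhu, D. G. Ordering candidates via vantage points. arXiv preprint, 2023.

Balcan, M.-F., Khodak, M., Sharma, D., and Talwalkar, A. Provably tuning the ElasticNet across instances. In *NeurIPS*, 2022.

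Balcan, M.-F., Nguyen, A. T., and Sharma, D. Sample complexity of data-driven tuning of model hyperparameters in neural networks with structured parameter-dependent dual function. arXiv:2501.13734, 2025.

Bartlett, P., Indyk, P., and Wagner, T. Generalization bounds for data-driven numerical linear algebra. In *COLT*, 2022.

Binyamini, G., Kiro, A., Logunov, A., Novikov, D., and Zakharov, D. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.

Blanchard, G., Deshmukh, A. A., Dogan, U., Lee, G., and Scott, C. Domain generalization by marginal transfer learning. *Journal of Machine Learning Research*, 22, 2021.

Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

Edelman, A. and Kostlan, E. How many zeros of a random polynomial are real? *Bulletin of the AMS*, 32, 1995.

Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

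Ghifary, M., Balduzzi, D., Kleijn, W. B., and Zhang, M. Scatter component analysis: A unified framework for domain adaptation and domain generalization. *IEEE TPAMI*, 39, 2017.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46, 2017.

Hu, S., Zhang, K., Chen, Z., and Chan, L. Domain generalization via multidomain discriminant analysis. In *UAI*, PMLR 115, 2020.

Li, Y., Gong, M., Tian, X., Liu, T., and Tao, D. Domain generalization via conditional invariant representations. In *AAAI*, 2018.

Novikov, D. and Yakovenko, S. Integral Frenet curvatures and oscillation of spatial curves around affine subspaces of a Euclidean space. *Journal of Dynamical and Control Systems*, 2, 1996.

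Pólya, G. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the AMS*, 24, 1922.

Tong, P., Su, W., Li, H., Ding, J., Zhan, H., and Chen, S. X. Distribution free domain generalization. In *ICML*, PMLR 202, 2023.

Trefethen, L. N. and Weideman, J. A. C. The exponentially convergent trapezoidal rule. *SIAM Review*, 56, 2014.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.
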